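# Deterministic Pareto-Optimal Policy Synthesis in Polynomial Time for Every Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that balances several objectives often has to be deterministic, and its Pareto frontier is then non-convex. Existing methods that approximate this frontier with guarantees unroll the process one step at a time. Their cost grows with the horizon $1/(1-\gamma)$, which can be exponential in the input length. In this paper we remove that dependence. For any fixed number of objectives, we give a fully polynomial-time approximation scheme for the frontier of all deterministic, history-dependent policies of a Multi-Objective Markov Decision Process (MOMDP). The discount factor is given in binary, and $\gamma=1$ is allowed when values are finite. One chosen objective can be matched with no loss at all, at the price of an exponentially small additive error in the others. Each synthesized policy is a polynomial-size automaton with one counter. Without the counter, exponentially many memory states can be necessary.

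## 1. Introduction

Sequential decisions are usually judged by several criteria at once, and a designer wants to see the available trade-offs before choosing one. If the agent may randomize, linear programming describes these trade-offs. If it must be predictable, and hence deterministic, there can be infinitely many optimal trade-offs, and they require memory.

Joshi, Lauffer and Seshia (2026, Theorem 6.1) show that $n$ applications of a preference-conditioned Bellman operator yield deterministic policies that cover the frontier, and are themselves Pareto-optimal, up to an additive error $\gamma^nR_{\max}/(1-\gamma)$. Their family is indexed by a continuum of preferences, and they give no running time. For $\gamma$ near $1$, even halving this error bound takes about $1/(1-\gamma)$ updates. The approximation schemes of McMahan (2024; 2025) are finite algorithms, but their cost is also polynomial in the horizon.

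This paper makes three **main contributions**:

1. We prove that every deterministic policy is matched, with no loss in one objective and small loss in the others, by a one-counter policy of small nesting depth (Theorem 4.5).
2. We give an accelerated Bellman operator that finds such policies. With $d$ objectives, it computes a complete and parsimonious set in time $(|M|\,\epsilon^{-1}\log(1/\tau))^{O(d)}$, where $|M|$ is the input length. The first objective loses nothing, and each other value $v_i$ is matched by at least $(1-\epsilon)v_i-\tau$ (Theorem 6.1).
3. We derive approximation schemes for purely relative coverage, Chebyshev scalarization, constrained MDPs, and multi-objective reachability under deterministic policies (Corollary 6.2).

Section 2 discusses earlier work and Section 3 states the problem. Section 4 develops the policy representation, Section 5 the operator, and Section 6 the main theorem. Section 7 shows which features of the theorem are unavoidable, and Section 8 concludes. The appendices contain the complete proofs.

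## 2. Related Work

We compare with three lines of research and then credit the techniques we reuse.

**Randomized Policies.** With randomization, approximate Pareto sets in the sense of Papadimitriou and Yannakakis (2000) are computable in polynomial time. This holds for discounted rewards (Chatterjee et al., 2006) and for reachability (Etessami et al., 2008). Both results rely on convexity, which fails for deterministic policies.

**Value Iteration over Sets and Preferences.** White (1982) iterates on sets of value vectors. Mandow et al. (2020) round those vectors to keep the sets small, and Joshi et al. (2026) index them by Chebyshev preferences. In all three methods, one update extends the policy by one time step. Delgrange et al. (2020) instead fix a memory bound and use mixed integer programming. They also show that achievability by deterministic stationary policies is NP-complete for two objectives.

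**Approximation Schemes for Deterministic Policies.** The closest results are due to McMahan. For one constraint and horizon $H$, McMahan (2024) finds a feasible, near-optimal deterministic policy, with additive or relative error, in time polynomial in $H$. Discounted problems are truncated at the effective horizon, assuming that zero-cost actions are available. McMahan (2025) handles a constant number of constraints with optimal value and small additive violation, again in time polynomial in $H$.

For expected rewards, we replace polynomial dependence on the horizon by polylogarithmic dependence, and still keep one objective exact. To our knowledge, no polynomial-time scheme was known for $\gamma$ in binary, or for undiscounted processes with cycles. McMahan also treats almost-sure and anytime constraints, which we do not.

**Borrowed Techniques.** Approximations that are exact in one objective were studied in general by Herzel et al. (2021). Lemma 4.2 uses the standard occupation-measure program (Altman, 1999). Lemma A.1 is the Shapley–Folkman argument (Starr, 1969), applied to small items as in Frieze and Clarke (1984). Table trimming goes back to Ibarra and Kim (1975), and we process successors one at a time as McMahan (2024) does. Describing a long walk by a few repeated cycles is familiar from counter systems (Leroux and Sutre, 2004). The new step is to do this under discounting, where the order of the cycles matters, with no loss in one objective.

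## 3. Preliminaries and Problem Formulation

**Definition 3.1 (MOMDP).** An MOMDP $M=(S,A,T,\gamma,s_0,R)$ has finite state and action sets, transition probabilities $T$, a discount factor $\gamma\in(0,1]$, an initial state $s_0$, and rewards $R:S\times A\to\mathbb Q^d_{\ge0}$ with $d\ge2$. All numbers are rationals written in binary, and $|M|$ is the total length.

Let $\Pi$ be the set of **deterministic history-dependent policies**. The **value** of $\pi\in\Pi$ from state $s$ is
$$V^\pi(s)=\mathbb E^\pi_s\Big[\sum_{t\ge0}\gamma^tR(s_t,a_t)\Big].$$
When $\gamma=1$ we assume $\sup_\pi V_i^\pi(s)<\infty$ for all $s$ and $i$.

**Example 3.2.** Let $\gamma<1$. In state $s_0$, the action *stay* pays $(1-\gamma,0)$. The action *leave* pays $(0,1-\gamma)$ and enters an absorbing state with that same reward. The policy $\pi_N$ that stays $N\in\{0,1,\dots,\infty\}$ times has value $(1-\gamma^N,\gamma^N)$. Every $\pi_N$ is Pareto-optimal.

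**Notation.** Write $u\succeq v$ for componentwise order, and $u\succ v$ if also $u\ne v$. Write
$$u\trianglerighteq_\rho v\quad\text{if}\quad u_1\ge v_1\ \text{ and }\ u_i\ge\rho v_i\ \text{ for all } i\ge2 .$$
Put $q(s'|s,a)=\gamma T(s,a,s')$. The *mass* $\mu(h)$ of a history is the product of $q$ along it, and we consider only histories of positive mass. Let $\Delta\ge2$ be a common denominator of all entries of $q$ and $R$. Let $B\ge1$ be an integer bounding every $V_i^\pi(s)$. Both can be computed with polynomially many bits (see Appendix A for $B$).

The accuracies $\epsilon,\tau\le1/2$ are reciprocals of integers, and
$$\Phi(v)=\big(v_1,\ (1-\epsilon)v_2-\tau,\ \dots,\ (1-\epsilon)v_d-\tau\big).$$

> **Problem Statement: One-Exact Complete and Parsimonious Synthesis.**
> Given $M,\epsilon,\tau$, compute a finite set $\mathcal C\subseteq\Pi$ with two properties.
>
> - **Coverage:** for every $\pi\in\Pi$, some $\pi'\in\mathcal C$ has $V^{\pi'}(s_0)\succeq\Phi(V^\pi(s_0))$.
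> - **Parsimony:** there are no $\pi\in\Pi$ and $\pi'\in\mathcal C$ with $\Phi(V^\pi(s_0))\succ V^{\pi'}(s_0)$.

Every value $v$ satisfies $\Phi(v)\succeq v-(\epsilon B+\tau)\mathbf 1$. A solution therefore has both properties in Theorem 6.1 of Joshi et al., with additive error $\epsilon B+\tau$.

## 4. Counter-Based Policy Representation

We first define policies that can repeat a short routine many times.

**Definition 4.1 (Plans).** Plans, edges and walks are defined together.

- A stationary deterministic policy started at $s$ is a *plan* at $s$, of depth $0$.
- An *edge* $e$ is a triple $(s,a,s')$ with $q_e:=q(s'|s,a)>0$, together with a *side plan* $P_u$ at each other possible successor $u$.
- A *walk* is a finite sequence of edges, each starting where the previous one ends. It is *closed* if it ends where it starts.
- Let $X$ be a nonempty walk from $s$ to $s'$, let $P$ be a plan at $s'$, and let $N\ge1$, with $X$ closed if $N>1$. Then $X^N\cdot P$ is a plan at $s$. Its depth is one more than the largest depth among $P$ and the side plans of $X$.

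The plan $X^N\cdot P$ follows $X$ for $N$ rounds and then switches to $P$. If the environment leaves the walk, it switches to the corresponding side plan.

For an edge, put $r_e=R(s,a)+\sum_{u\ne s'}q(u|s,a)V(P_u)$. For a walk $X=e_1\cdots e_k$, define the *reward*, *multiplier* and *loss* by
$$r(X)=\sum_t q_{e_1}\cdots q_{e_{t-1}}r_{e_t},\qquad m(X)=\prod_tq_{e_t},\qquad \ell(X)=1-m(X).$$
With $\kappa_N=\sum_{j<N}m(X)^j$, we have
$$V(X^N\cdot P)=\kappa_N\,r(X)+\big(1-\kappa_N\ell(X)\big)V(P).\tag{1}$$

We fix the parameters
$$\epsilon'=\frac\epsilon3,\quad \delta=\frac{\tau}{3dB},\quad \Lambda=\Big\lceil\log_2\frac2\delta\Big\rceil,\quad \alpha=\frac{\epsilon'}{820\Lambda},\quad n=\Big\lceil\frac{121\,d^2|S|\Lambda}{\alpha^2}\Big\rceil ,$$
and write $\mathsf N=|M|\,\epsilon^{-1}\log_2(1/\tau)$.

**Lemma 4.2 (Stationary Library).** In time $\mathsf N^{O(d)}$ one can compute sets $\mathcal L_s$ of stationary deterministic policies, and their values from $s$, with the following property. For every $s$ and $\pi\in\Pi$, some convex combination $x$ of the values of $\mathcal L_s$ satisfies
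$$x_1\ge V_1^\pi(s),\qquad x_i\ge(1-\epsilon')V_i^\pi(s)-\tau/3\quad(i\ge2).$$

The proof is in Appendix A. Call a power $X^N$ **tame** if $X$ has at most $|S|$ edges and either $N=1$ or $0<N\ell(X)\le1/4$. A plan is tame if it is built, side plans included, from library policies and tame powers.

**Lemma 4.3 (Lasso Decomposition).** Give each edge of a walk $W$ a size $\sigma_e\ge1-q_e$, and let sizes add along walks. Suppose $\sigma(W)\le1/(100|S|)$. Call $Y$ a *lasso* of $W$ if all of the following hold:

- $Y$ uses only edges of $W$ and has the same endpoints;
- $\sigma(Y)\le5\sigma(W)$;
- $Y$ is a simple path, or $Y=UC^NU'$ with simple paths $U,U'$ and a simple cycle $C$ of positive loss. Simple paths may be empty.

Then $(r(W),m(W))$ is a convex combination of the points $(r(Y),m(Y))$ over the lassos $Y$ of $W$.

**Lemma 4.4 (Block Compression).** Let $W$ be a walk with $\ell(W)\le\alpha$, and let $y\in\mathbb R$. There is a walk $W'$ with the same endpoints, made of at most $120d^2|S|/\alpha+3$ tame powers over the edges of $W$, such that
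$$r_1(W')+m(W')y\ge r_1(W)+m(W)y,$$
$$r_i(W')\ge(1-41\alpha)r_i(W)\quad(i\ge2),\qquad m(W')\ge(1-410\alpha^2)m(W).$$

**Theorem 4.5 (Sufficiency of Shallow Plans).** For every $\pi\in\Pi$ there is a tame plan $P$ at $s_0$, of depth at most $n$, with
$$V_1(P)\ge V_1^\pi(s_0),\qquad V_i(P)\ge(1-\epsilon')^2V_i^\pi(s_0)-\tau\quad(i\ge2).$$

*Proof Sketch.* Histories of mass at most $\delta$ can be assigned library policies so that together they imitate a mixture. The heavier histories form a tree, which we cut into paths of loss at most $\alpha$. Lemma 4.4 shortens the description of each path. Appendix B proves both lemmas and the theorem in full.

## 5. Accelerated Bellman Update and Convergence

**Main Idea:** An ordinary backup prepends one action to a known policy. Ours may prepend a short walk repeated exponentially often. By Theorem 4.5, $n$ such backups suffice, and $n$ depends on the horizon only through $\log B$. Whenever we approximate a repetition count, we err in the direction that helps the first objective.

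A **table** $Q$ assigns to each state a finite set of entries $(x,P)$. Here $P$ is a plan at that state and $x$ is a rational *label* with $0\preceq x\preceq V(P)$. A *$Q$-walk* takes its side plans from entries of $Q$. For such a walk, $\hat r(X)$ denotes $r(X)$ computed with labels in place of values.

To **trim** a collection at precision $\zeta$, record for each tracked quantity which of the cells $\{0\}$ and $[(1+\zeta)^j,(1+\zeta)^{j+1})$, $j\in\mathbb Z$, contains it. Among members that agree on all cells, keep one that maximizes a specified *key*. Put
$$\xi=\frac{\epsilon'}{4n},\qquad N_0=\lceil4/\xi\rceil,\qquad L=|S|N_0,\qquad K=\{\lceil(1+\xi/2)^j\rceil:j\ge0\}.$$

**Lemma 5.1 (Walk Search).** For each entry $(x,P)\in Q(s')$, the procedure of Appendix C lists $Q$-walks that end at $s'$ and have between $1$ and $L$ edges. For every $Q$-walk $X$ of this kind, some listed $X'$ has the same start and satisfies
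$$\hat r_1(X')+m(X')x_1\ge\hat r_1(X)+m(X)x_1 .$$
Moreover, each of $\hat r_2,\dots,\hat r_d,m,\ell$ differs between $X$ and $X'$ by a factor of at most $1+\xi$.

**Definition 5.2 (Accelerated Bellman Operator).** The candidates for $(\mathcal TQ)(s)$ are the entries of $Q(s)$ and, for every entry $(x,P)$ and every walk $X$ from $s$ listed for it, the following.

1. **Backup:** the entry $(\hat r(X)+m(X)x,\ X\cdot P)$.
2. **Acceleration:** if $X$ is closed and $\ell(X)>0$, one entry for each $k\in K$ with $(k+2)\ell(X)\le1/2$. Its plan is $X^N\cdot P$, for some $N\le2k+4$ with $\kappa_N\in[k,k+2]$. Its label is the componentwise minimum
$$\min_{k'\in\{k,k+2\}}\big[k'\hat r(X)+(1-k'\ell(X))x\big].$$

We obtain $(\mathcal TQ)(s)$ by trimming the candidates at precision $\xi$. Label coordinates $2,\dots,d$ are tracked and coordinate $1$ is the key.

**Theorem 5.3 (Convergence).** Let $Q_0(s)$ consist of the policies of $\mathcal L_s$ labelled by their values, and let $Q_j=\mathcal T^jQ_0$. For $j\le n$:

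1. **Soundness:** $Q_j$ is a well-defined table.
2. **Completeness:** for every tame plan $P^*$ at $s$ of depth at most $j$, some $(x,P)\in Q_j(s)$ has $x\trianglerighteq_{(1-4\xi)^j}V(P^*)$.
3. **Efficiency:** $Q_j$ is computable with $\mathsf N^{O(d)}$ bit operations.

*Proof Sketch.* Small powers are found directly by the walk search. For a large power, (1) is affine in $\kappa_N$. The grid $K$ offers a nearby count on either side, and one of the two sides does not hurt the first objective. Appendix C gives the full proof.

## 6. Obtaining Pareto-Optimal Policies

Let $\mathcal C$ consist of the entries of $Q_n(s_0)$ whose labels are maximal for $\succeq$. Plans are stored with pointers to their subplans, and are run as follows.

> **Algorithm 1: Plan Execution**
>
> 1. If the current plan is stationary, follow it forever.
> 2. Otherwise it is $X^N\cdot P$. Set the counter to $N$ and go to the first edge of $X$.
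> 3. Play the action of the current edge. If the next state is not the end of that edge, switch to the side plan and go to step 1.
> 4. If $X$ has a further edge, advance to it and go to step 3.
> 5. Decrement the counter. If it is positive, return to the first edge and go to step 3. Otherwise switch to $P$ and go to step 1.

Execution never returns to a plan it has left, so one counter is enough.

**Theorem 6.1 (One-Exact Pareto Coverage in Polynomial Time).** For every MOMDP of Definition 3.1, the set $\mathcal C$ has the following properties.

1. **Coverage:** for every $\pi\in\Pi$ there is $(x,P)\in\mathcal C$ with $V(P)\succeq x$ and
$$x_1\ge V_1^\pi(s_0),\qquad x_i\ge(1-\epsilon)V_i^\pi(s_0)-\tau\quad(i\ge2).$$
2. **Parsimony:** there are no $(x,P)\in\mathcal C$ and $\pi\in\Pi$ with $\Phi(V^\pi(s_0))\succ V(P)$.
3. **Efficiency:** $\mathcal C$ is computed deterministically in time $(|M|\,\epsilon^{-1}\log_2(1/\tau))^{O(d)}$. Each plan is an automaton of at most that size with one counter. The counter never exceeds $\Delta$, nor $1/(1-\gamma)$ when $\gamma<1$.

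*Proof.* Since $(1-4\xi)^n\ge1-\epsilon'$ and $(1-\epsilon')^3\ge1-\epsilon$, Theorems 4.5 and 5.3 give a suitable label in $Q_n(s_0)$. Any maximal label above it proves coverage.

Suppose $\Phi(V^\pi(s_0))\succ V(P)$ for some $(x,P)\in\mathcal C$. Coverage gives a label $x'\succeq\Phi(V^\pi(s_0))\succ x$, which contradicts the maximality of $x$.

The time bound is Theorem 5.3. Every accelerated power has $N\le2k+4\le1/\ell(X)$, and a positive loss is at least $\max(1/\Delta,1-\gamma)$. ∎

**Corollary 6.2.** For fixed $d$, each of the following is computable in time polynomial in $|M|$, $1/\epsilon$ and, where $\tau$ appears, $\log(1/\tau)$. All values are taken at $s_0$.

1. **Relative Coverage:** a set of plans containing, for each $\pi\in\Pi$, a plan $P$ with $V(P)\succeq(1-\epsilon)V^\pi$.
2. **Chebyshev Preferences:** for any given nonzero rational $w\succeq0$, a plan from that set with $O_w(V(P))\ge(1-\epsilon)\sup_{\pi\in\Pi}O_w(V^\pi)$, where $O_w(v)=\min_{w_i>0}v_i/w_i$.
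3. **Reachability:** a set as in part 1 when the objectives are the undiscounted probabilities of reaching $d$ target sets.
4. **One Exact Constraint:** for a feasible problem $\sup\{V_2^\pi:\pi\in\Pi,\ V_1^\pi\ge b\}$, a *feasible* plan of value at least $(1-\epsilon)\mathrm{OPT}-\tau$.
5. **Several Constraints:** for a feasible problem $\sup\{V_1^\pi:\pi\in\Pi,\ V_i^\pi\ge b_i\text{ for }i\ge2\}$, a plan with $V_1\ge\mathrm{OPT}$ and $V_i\ge(1-\epsilon)b_i-\tau$.

The proof is in Appendix D. For $\gamma<1$, part 4 includes a budget on an arbitrary expected discounted cost $c$: take $R_1=\max c-c$.

## 7. Limits of the Guarantee

**Proposition 7.1.**

1. Coverage with $\tau=0$ can require infinitely many policies.
2. Coverage within additive error $1/4$ can require a policy that has no finite-state controller with fewer than $1/(4(1-\gamma))$ memory states.
3. Coverage can require $1/(3\epsilon)$ policies. For even $d$, it can require $2^{d/2}$ policies.

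*Proof.* (1) In Example 3.2, only a policy $\pi_{N'}$ with $N\le N'<\infty$ covers $\pi_N$, for finite $N$.

(2) Take $\gamma\ge3/4$ in the same example, and choose $N$ with $\gamma^N\in[3/8,1/2]$. A policy $\pi_{N'}$ covering $\pi_N$ has $1/8\le\gamma^{N'}\le3/4$. Hence $1/(4(1-\gamma))\le N'<\infty$. A controller with fewer than $N'$ memory states would repeat one while staying, and would never leave.

(3) Take $1-\gamma\le\epsilon$ and $\tau\le\epsilon$ in the example. The first coordinates of the values then leave gaps of at most $\epsilon$ in $[0,1]$. A policy with first coordinate $p$ covers only policies with first coordinate in $[p-2\epsilon,p]$. So $1/(3\epsilon)$ policies are needed.

For the second claim, let $s_0$ move uniformly to one of $d/2$ states. In the $j$-th state, the agent earns one unit of objective $2j-1$ or of objective $2j$, and then enters a sink. The $2^{d/2}$ values have pairwise incomparable supports, so all are needed once $\tau<2(1-\epsilon)\gamma/d$. ∎

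Part 2 applies to any method whose only memory is an index into an explicit table of preferences or value demands. No such method can run in time polynomial in $|M|$.

## 8. Conclusion

For a fixed number of objectives, the deterministic Pareto frontier admits a fully polynomial-time approximation scheme at every discount factor, as the randomized frontier does. One counter is the only memory needed beyond a polynomial-size automaton. The result is theoretical: the polynomial has high degree, and we have run no experiments. Lowering the degree, and handling almost-sure constraints, are natural next steps.

## Appendix A. Stationary Library and Rounding

We use two standard facts (Schrijver, 1986). Rational linear programs are solvable in polynomial time. A rational point of an explicitly given pointed rational polyhedron can be written, in polynomial time, as a convex combination of vertices plus a recession direction.

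**Proof of Lemma 4.2.** Let $F_s$ be the set of $f\in\mathbb R_{\ge0}^{S\times A}$ satisfying
$$\sum_af(u,a)\le\mathbf 1[u=s]+\sum_{u',a}q(u|u',a)f(u',a)\qquad\text{for all }u\in S,$$
and put $Rf=\sum_{u,a} f(u,a)R(u,a)$.

**1. Values.** The discounted visit counts of any policy up to a finite time lie in $F_s$. The image $RF_s$ is a polyhedron, hence closed, so it contains every $V^\pi(s)$.

The finite suprema $V_i^*=\sup_\pi V_i^\pi$ satisfy $V_i^*(u)\ge R_i(u,a)+\sum_{u'}q(u'|u,a)V_i^*(u')$. Multiplying constraint $u$ by $V^*_i(u)\ge0$ and summing gives $(Rf)_i\le V_i^*(s)$. Thus $R$ is bounded on $F_s$ and vanishes on its recession directions. Maximizing each $(Rf)_i$ over each $F_s$ yields $B$.

**2. Vertices.** Let $f$ be a vertex, and add one slack variable per state. The columns of the positive variables are linearly independent. Let $U$ be the set of states that own a positive variable. It contains $s$ and every state with positive inflow, so these columns vanish outside the rows $U$. Hence each $u\in U$ owns exactly one positive variable, say of value $z(u)$.

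Consider the stationary policy that plays the action of this variable, and halts if the variable is a slack. Let $G$ be its discounted transition matrix on $U$. The constraints read $z=\mathbf 1_s+zG$, and this system is nonsingular. Iterating gives $z\ge\sum_t\mathbf 1_sG^t$. So the series converges and solves the same system, and therefore equals $z$.

Thus $Rf$ is the value of the halting policy. Playing fixed arbitrary actions instead of halting gives a stationary deterministic policy of value at least $Rf$.

**3. The library.** Let $t_2,\dots,t_d$ range over $0$ and the numbers $(\tau/3)(1+\epsilon')^j\le B$, $j\ge0$. For each choice, maximize $(Rf)_1$ over $f\in F_s$ subject to $(Rf)_i\ge t_i$ for $i\ge2$. If this is feasible, decompose an optimum over the vertices of $F_s$ and put their policies in $\mathcal L_s$. Their exact values are obtained by solving linear systems.

Given $\pi$, take $t_i$ to be the largest grid point not exceeding $V_i^\pi(s)$. Then $t_i\ge(1-\epsilon')V_i^\pi(s)-\tau/3$. By step 1 this program has optimum at least $V_1^\pi(s)$, and its decomposition gives $x$. ∎

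**Lemma A.1 (Rounding).** For $j=1,\dots,J$, let $\lambda_j$ be a distribution on a finite set $\mathcal Y_j$, and let $f_j:\mathcal Y_j\to\mathbb R$ and $g_j:\mathcal Y_j\to\mathbb R^k$. Suppose the $i$-th coordinate of each $g_j$ varies by at most $\omega_i$. Then there are $Y_j\in\mathcal Y_j$ with
$$\sum_jf_j(Y_j)\ge\sum_j\mathbb E_{\lambda_j}f_j,\qquad\Big|\sum_jg_{j,i}(Y_j)-\sum_j\mathbb E_{\lambda_j}g_{j,i}\Big|\le k\omega_i\quad\text{for all }i .$$

*Proof.* Maximize $\sum_j\mathbb Ef_j$ over tuples of distributions with the given value of $\sum_j\mathbb Eg_j$. This program has $J+k$ equations, so an optimal vertex has at most $J+k$ positive entries. Hence at most $k$ of its distributions are not point masses. Replace each of those by a maximizer of $f_j$. ∎

## Appendix B. Compression of Policies

### B.1 Proof of Lemma 4.3

Put $\eta=\sigma(W)$. There are finitely many lassos, because $\sigma(C)\ge\ell(C)>0$. By the separation theorem, it suffices to fix $w\in\mathbb R^d$ and $y\in\mathbb R$ and find a lasso whose payoff $\langle w,r\rangle+my$ is at least that of $W$.

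**1. Reduced weights.** Let $W=e_0\cdots e_{p-1}$ visit the states $u_0,\dots,u_p$. Define $y_p=y$ and $y_t=\langle w,r_{e_t}\rangle+q_{e_t}y_{t+1}$. Let $\bar y(u)$ be the value of $y_t$ at the last visit to $u$. Put $z_t=y_t-\bar y(u_t)$ and $D=\max_t|z_t|$, and note that $z_p=0$. Define
$$c_{e_t}=\langle w,r_{e_t}\rangle+q_{e_t}\bar y(u_{t+1})-\bar y(u_t)=z_t-q_{e_t}z_{t+1},$$
so that $|c_e|\le2D$.

For a walk $X$ over these edges, let $c(X)$ be the plain sum of the $c_e$. Let $F(X)$ be the sum in which each $c_e$ is weighted by the multiplier of the prefix before it. By telescoping, a walk from $u_0$ to $u_p$ has payoff $\bar y(u_0)+F(X)$. Since $F(W)=z_0$, we need a lasso with $F\ge z_0$. If $D=0$, any simple path works, so assume $D>0$.

Since $c_{e_t}=z_t-z_{t+1}+(1-q_{e_t})z_{t+1}$, we have
$$\big|c(e_t\cdots e_{t'-1})-(z_t-z_{t'})\big|\le\eta D .$$
In particular $c(W)\ge z_0-\eta D$. Take $t$ with $|z_t|=D$, and let $t'$ be the last visit to $u_t$. This gives a closed subwalk $Z$ with $|c(Z)|\ge(1-\eta)D$.

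**2. The best cycle.** A cycle of zero loss can be repeated forever with mass one. Values are finite, so its rewards vanish, and hence $c(C)=0$. Let $\rho$ be the maximum of $0$ and the ratios $c(C)/\sigma(C)$, over simple cycles of positive loss made of edges of $W$. Put $G=\rho\eta$. Any family of simple cycles of total size at most $\eta$ then has total weight at most $G$.

**3. The case $G\le D/4$.** The walk $Z$ splits into simple cycles, so $c(Z)\le D/4$. This forces $c(Z)\le-(1-\eta)D$. Delete $Z$ from $W$, and then erase simple cycles until a simple path $Y$ remains. We get
$$c(Y)\ge z_0-\eta D+(1-\eta)D-G\ge z_0+D/2 .$$
All prefix multipliers of $Y$ lie in $[1-\eta,1]$. Therefore $F(Y)\ge c(Y)-2\eta|S|D\ge z_0$.

**4. The case $G>D/4$.** Let $C$ attain $\rho$. Split $W$ at a visit to a state of $C$, and erase cycles in both parts. This leaves simple paths $U,U'$ with $c(U)+c(U')\ge z_0-\eta D-G$.

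Put $N=\lceil3\eta/\sigma(C)\rceil$. Since $\sigma(C)\le\eta$, we have $3\eta\le N\sigma(C)\le4\eta$, and so $Nc(C)\ge3G$. The walk $Y=UC^NU'$ is a lasso, and its prefix multipliers lie in $[1-5\eta,1]$.

The edges of $U$ and $U'$ contribute at least $c(U)+c(U')-20\eta|S|D$ to $F(Y)$. Since $F(C)\ge c(C)-2|S|D\sigma(C)$, the copies of $C$ contribute at least $3(1-5\eta)G-8\eta|S|D$. Using $D<4G$,
$$F(Y)\ge z_0+2G-15\eta G-29\eta|S|D\ge z_0+(2-131\eta|S|)G\ge z_0.\qquad∎$$

### B.2 Proof of Lemma 4.4

Note that $\alpha\le1/100$. Put $\eta=\alpha/(5d^2|S|)$ and $\theta=20\alpha$, and define
$$\sigma_e=\frac{1-q_e}{\alpha}+\frac1d\sum_{i:\,r_i(W)>0}\frac{r_{e,i}}{r_i(W)} .$$
Summing over the edges of $W$,
$$\sum_e(1-q_e)\le-\ln m(W)\le\ell(W)+\alpha^2,\qquad\sum_er_{e,i}\le2r_i(W).\tag{2}$$
Hence $\sigma(W)\le4$. Every walk $Y$ over these edges satisfies
$$\ell(Y)\le\alpha\sigma(Y),\qquad r_i(Y)\le d\,\sigma(Y)\,r_i(W).\tag{3}$$

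**1. Pieces.** Repeatedly cut off the longest prefix of size at most $\eta$, or a single edge if that prefix is empty. This gives $W=W_1\cdots W_J$. Two consecutive pieces have total size above $\eta$, so $J\le8/\eta+1$.

If $\sigma(W_j)>\eta$, let $\mathcal Y_j=\{W_j\}$. Otherwise let $\mathcal Y_j$ be the set of lassos of $W_j$. By Lemma 4.3, there is a distribution $\lambda_j$ on $\mathcal Y_j$ under which $(r,m)$ has mean $(r(W_j),m(W_j))$.

Every selection $W'=Y_1\cdots Y_J$ with $Y_j\in\mathcal Y_j$ consists of at most $3J\le120d^2|S|/\alpha+3$ powers. They are tame because $N\ell(C)\le5\eta\le1/4$. The selection has size at most $20$, so $\sum_j\ell(Y_j)\le\theta$. In particular $m_j':=m(Y_1\cdots Y_{j-1})\in[1-\theta,1]$.

**2. The exact objective.** Put $y_{J+1}=y$ and $y_j=r_1(W_j)+m(W_j)y_{j+1}$. Define the advantage
$$a_j(Y)=r_1(Y)+m(Y)y_{j+1}-y_j ,$$
which has mean zero under $\lambda_j$. Let $f_j=(1-\theta)a_j^+-a_j^-$, where $a^\pm=\max(\pm a,0)$. Telescoping gives
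$$r_1(W')+m(W')y-y_1=\sum_jm_j'a_j(Y_j)\ge\sum_jf_j(Y_j).\tag{4}$$

Let $Y_j^*$ maximize $a_j$. Let $\lambda_j'$ pick $Y_j^*$ with probability $\theta$, and sample from $\lambda_j$ otherwise. We have
$$\mathbb E_{\lambda_j}f_j=-\theta\,\mathbb E_{\lambda_j}a_j^+,\qquad f_j(Y_j^*)\ge(1-\theta)\,\mathbb E_{\lambda_j}a_j^+ .$$
Hence $\mathbb E_{\lambda_j'}f_j\ge0$.

**3. Rounding.** Apply Lemma A.1 to $\lambda_j'$, $f_j$ and $g_j=(r_2,\dots,r_d,\ell)$. By (3), on each $\mathcal Y_j$ the quantity $r_i$ varies by at most $\alpha r_i(W)/d$, and $\ell$ varies by at most $\alpha^2/d$. The resulting selection has $\sum_j f_j(Y_j)\ge0$, so (4) gives the first claim.

Since $\sum_jr_i(W_j)\ge r_i(W)$, for $i\ge2$ we get
$$r_i(W')\ge(1-\theta)\sum_jr_i(Y_j)\ge(1-\theta)(1-\theta-\alpha)r_i(W)\ge(1-41\alpha)r_i(W).$$
Finally, (2) and $\sum_j\ell(Y_j^*)\le\theta$ give
$$\ell(W')\le\sum_j\ell(Y_j)\le\sum_j\ell(W_j)+\theta^2+\alpha^2\le\ell(W)+402\alpha^2 .$$
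As $m(W)\ge0.99$, the last claim follows. ∎

### B.3 Proof of Theorem 4.5

**1. A finite tree.** Choose $H\ge1$ so that the rewards from time $H$ onward contribute at most $\tau/3$ to each coordinate of $V^\pi(s_0)$. Call a history of $\pi$ *internal* if it has mass above $\delta$ and fewer than $H$ transitions. Call a non-internal child of an internal history a *leaf*. These histories form a finite tree, and the leaf masses sum to at most $1$.

For each leaf $h$, Lemma 4.2 gives a distribution on library policies that approximates the continuation of $\pi$. We select one library policy per leaf.

- A leaf of mass above $\delta$ has length $H$. Give it the library policy with the best first coordinate. Together these leaves lose at most $\tau/3$ in each other coordinate.
- To the remaining leaves apply Lemma A.1, with $f=\mu(h)V_1$ and $g=\mu(h)(V_2,\dots,V_d)$. Rounding loses at most $d\delta B=\tau/3$ in each coordinate $i\ge2$.

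The library itself loses a factor $1-\epsilon'$ and a further $\tau/3$. None of these steps loses anything in the first coordinate. Let $v(h)$ be the continuation value of the modified policy at $h$. At the root,
$$v_1\ge V_1^\pi(s_0),\qquad v_i\ge(1-\epsilon')V_i^\pi(s_0)-\tau\quad(i\ge2).\tag{5}$$

**2. Compression.** Put $\beta=820\alpha$ and $\varphi(\mu)=(\delta/(2\mu))^\beta$. For a leaf $h$, let $P_h$ be its library policy, so that $V(P_h)=v(h)$. For internal $h$ we construct, by induction on height, a tame plan with
$$V(P_h)\trianglerighteq_{\varphi(\mu(h))}v(h).$$

Write $\mu=\mu(h)$ and $\varphi=\varphi(\mu)$, and note that $2^\beta\varphi\le1$. Take a maximal downward path $h=h_0,\dots,h_k$ of internal histories of mass at least $(1-\alpha)\mu$.

Every child of $h_k$ is a leaf or has mass below $(1-\alpha)\mu$. Let $P$ be the one-edge plan that plays the action at $h_k$ and then follows the plans of the children. Then
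$$V(P)\trianglerighteq_{(1-\alpha)^{-\beta}\varphi}v(h_k).$$

Every child that leaves the path before $h_k$ has mass at most $\alpha\mu\le\mu/2$. Use the plans of these children as side plans, turning the path into a walk $W$ with $\ell(W)\le\alpha$. Write $v(h)=\bar r+m(W)v(h_k)$. Then $r(W)\trianglerighteq_{2^\beta\varphi}\bar r$.

Apply Lemma 4.4 with $y=V_1(P)$, and let $P_h$ be $P$ prefixed by the powers of $W'$. Then $V_1(P_h)\ge v_1(h)$. For $i\ge2$,
$$V_i(P_h)\ge(1-41\alpha)2^\beta\varphi\,\bar r_i+(1-410\alpha^2)(1-\alpha)^{-\beta}\varphi\,m(W)v_i(h_k)\ge\varphi\,v_i(h).$$
The last step uses $1-x\ge e^{-2x}$ on $[0,1/2]$, together with $2^\beta\ge e^{82\alpha}$ and $(1-\alpha)^{-\beta}\ge e^{820\alpha^2}$.

**3. Accuracy and depth.** At the root, $\varphi(1)\ge1-\beta\Lambda=1-\epsilon'$. With (5), this gives the stated values.

Each level of the recursion adds at most $120d^2|S|/\alpha+4\le121d^2|S|/\alpha$ to the depth. Each recursive call on an internal history shrinks the mass by a factor of $1-\alpha$ or less. So there are at most $1+\ln(1/\delta)/\alpha\le\Lambda/\alpha$ levels, and the depth is at most $n$. ∎

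## Appendix C. Convergence Proof

**Proof of Lemma 5.1.** Build walks backwards from the empty walk at $s'$, with two kinds of step.

- Prepending a triple $(s,a,u)$ with $q=q(u|s,a)>0$ maps $(\hat r,m,\ell)$ to $(R(s,a)+q\hat r,\ qm,\ 1-q+q\ell)$.
- Then, for each other successor $u'$ in a fixed order, choosing an entry $(x',P')\in Q(u')$ adds $q(u'|s,a)x'$ to $\hat r$.

Try all choices at each step. After each step, trim the partial walks that share their length, first triple and number of chosen side plans. Use precision $\zeta=\xi/(2L|S|)$, track $\hat r_2,\dots,\hat r_d,m,\ell$, and use the key $\hat r_1+mx_1$.

Each step acts on the key, and on each tracked quantity, by a map $z\mapsto az+b$ with $a,b\ge0$. Such a map preserves order, and preserves the property of two numbers being within a given factor of each other. Follow the steps that build $X$, passing to the surviving representative after each trim. The key stays at least that of the corresponding part of $X$. There are at most $L|S|$ trims, so the tracked quantities change by a factor of at most $(1+\zeta)^{L|S|}\le1+\xi$. ∎

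**Proof of Theorem 5.3.**

**1. Soundness.** Consider an acceleration candidate. If $\kappa_N<k+2$, then $m^N=1-\kappa_N\ell>1/2$, and so $\kappa_N\ge N/2$. Hence $\kappa_{2k+4}\ge k+2$. The sequence $\kappa_N$ starts at $0$ and has increments at most $1$, so a suitable $N$ exists.

By (1), the value of the plan is at least $\kappa_N\hat r+(1-\kappa_N\ell)x$. This is affine in $\kappa_N\in[k,k+2]$, so it dominates the label. The label is non-negative because $(k+2)\ell\le1/2$. Backup candidates are sound by (1) with $N=1$.

**2. Completeness.** We use induction on $j$, the case $j=0$ being immediate. Plans of depth at most $j$ remain covered in round $j+1$, since old entries are candidates and trimming costs a factor of at most $1+\xi$.

Let $P^*=X^N\cdot P_0$ be tame of depth $j+1$. Replace $P_0$ and the side plans of $X$ by the entries of $Q_j$ that induction provides. Let $(x,P)$ be the entry replacing $P_0$. Write $\hat r,\ell$ for the quantities of the resulting $Q_j$-walk $X$, and put $\kappa=\kappa_N$. All coefficients in (1) are non-negative, so
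$$x^*:=\kappa\hat r+(1-\kappa\ell)x\ \trianglerighteq_{(1-4\xi)^j}\ V(P^*).$$
Since $(1-3\xi)/(1+\xi)\ge1-4\xi$, it suffices to find a candidate whose label is $\trianglerighteq_{1-3\xi}x^*$.

If $N\le N_0$, then $X^N$ is a walk with at most $L$ edges, and Lemma 5.1 gives such a backup candidate.

Suppose $N>N_0$. Tameness gives $\kappa\ell\le1/4$ and $\kappa\ge N(1-N\ell)\ge3/\xi$. Let $X'$ be the listed walk that Lemma 5.1 gives for $X$, with quantities $\hat r',\ell'$. It is closed, $\ell'>0$, and
$$g':=\hat r_1'-\ell'x_1\ \ge\ g:=\hat r_1-\ell x_1 .$$

The set $K$ meets $[t,(1+\xi)t]$ for every $t\ge2/\xi$. Also $\xi\kappa\ge2$ and $\xi\le1/6$. We can therefore choose $k\in K$ as follows.

- If $g'\ge0$, choose it with $[k,k+2]\subseteq[\kappa,(1+2\xi)\kappa]$.
- If $g'<0$, choose it with $[k,k+2]\subseteq[(1-2\xi)\kappa,\kappa]$.

Let $k'\in\{k,k+2\}$. Then $k'\ell'\le(1+4\xi)\kappa\ell\le\kappa\ell+\xi\le1/2$, so $k$ yields a candidate. In the first coordinate,
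$$x_1+k'g'\ge x_1+\kappa g'\ge x_1+\kappa g=x_1^* .$$
In the other coordinates, $k'\hat r_i'\ge(1-3\xi)\kappa\hat r_i$ and $1-k'\ell'\ge1-\kappa\ell-\xi\ge(1-3\xi)(1-\kappa\ell)$. So this candidate has the required label.

**3. Efficiency.** The parameters $n$, $L$, $1/\xi$ and $1/\zeta$ are bounded by fixed polynomials in $\mathsf N$.

*Table sizes.* A positive value of a stationary policy is at least $\Delta^{-|S|}$, because a positive reward is reached along a simple path. By induction, every positive tracked quantity in round $j$ lies in $[\Delta^{-|S|-jL},B]$. For accelerations this uses $1-k'\ell\ge1/2$. So each quantity meets $\mathsf N^{O(1)}$ cells, and every trimmed collection has $\mathsf N^{O(d)}$ members. A positive loss is at least $1/\Delta$, so only $O(\xi^{-1}\log\Delta)$ elements of $K$ are used.

*Bit lengths.* Let $\Delta_0$ be a common denominator of the library values. The label formulas use only the integers $k'$, and never $\kappa_N$. Hence all labels in round $j$ have denominators dividing $\Delta_0\Delta^{jL}$, and have $\mathsf N^{O(d)}$ bits.

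*Repetition counts.* For $N\le2k+4\le\Delta$, repeated squaring with $O(\log\Delta)$ bits estimates $\kappa_N=(1-m^N)/\ell$ to within $1/4$. Bisection on $[0,2k+4]$ finds $N$ such that the estimate is below $k+1/4$ at $N-1$ and at least $k+1/4$ at $N$. Then $k\le\kappa_N\le k+3/2$, as required. ∎

## Appendix D. Relative Coverage

To remove $\tau$, we show that extremely small positive values are never needed.

**Lemma D.1.** Put $\nu=\Delta^{-d|S|}$ and $\rho=\epsilon'\nu/(dB\Delta)$. For every $\pi\in\Pi$ there is $\pi'\in\Pi$ with $V^{\pi'}(s_0)\succeq(1-\epsilon')V^\pi(s_0)$, and with $V_i^{\pi'}(s_0)\ge\rho^{d+1}$ whenever $V_i^\pi(s_0)>0$.

*Proof.* **1. Short witnesses.** Suppose a policy from $s$ has positive value in every coordinate of a nonempty set $I$. We claim that some policy from $s$ earns, for each $i\in I$, a positive $i$-th reward at a history with fewer than $|I||S|$ transitions. Its values on $I$ are then at least $\nu$.

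We use induction on $|I|$. For each $i\in I$, choose a witness history at which a positive $i$-th reward is earned. Follow the witnesses until one ends or they separate, say at state $u$ with action $a$. The new policy follows a simple path to $u$ and plays $a$. The witnesses that continue through any one successor form a proper subset of $I$, so induction applies at that successor. This proves the claim.

**2. A gap between scales.** Let $v=V^\pi(s_0)$. For some $k\in\{0,\dots,d\}$, the interval $(\rho^{k+1},\rho^k]$ contains no coordinate of $v$. Put
$$I=\{i:0<v_i\le\rho^{k+1}\},\qquad b=\epsilon'\rho^k/(dB),$$
so that $b<1$ and $\rho^{k+1}=b\nu/\Delta$.

For $i\in I$, choose a witness history. Its mass is at most $\Delta v_i\le b$. Its shortest prefix of mass at most $b$ has mass above $b/\Delta$. There are at most $d$ such prefixes, and none properly extends another. At each of them, switch to the policy of step 1 for the coordinates whose witnesses pass through it.

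Each coordinate in $I$ now has value at least $b\nu/\Delta=\rho^{k+1}\ge v_i$. Every other positive coordinate of $v$ exceeds $\rho^k$ and loses at most $dbB=\epsilon'\rho^k$. It therefore remains at least $(1-\epsilon')v_i\ge\rho^{d+1}$. ∎

**Proof of Corollary 6.2.**

(1) Apply Theorem 6.1 with accuracies $\epsilon'$ and $\tau=\epsilon'\rho^{d+1}$. Then $\log(1/\tau)$ is polynomial in $|M|$ and $\log(1/\epsilon)$. Given $\pi$, let $x$ be the label covering the policy $\pi'$ of Lemma D.1. Whenever $V_i^\pi>0$, we have $x_i\ge(1-2\epsilon')V_i^{\pi'}\ge(1-\epsilon)V_i^\pi$.

(2) Choose the entry whose label maximizes $O_w$. The claim follows because $O_w$ is monotone and positively homogeneous.

(3) Record in the state which target sets have been visited, which multiplies $|S|$ by $2^d$, and add a fresh initial state. Let $R_i(s,a)$ be the probability that the next transition enters target $i$ for the first time. With $\gamma=1$, the values are at most $1$, and at the initial state they equal the reachability probabilities. Now apply part 1.

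(4) Among the entries of Theorem 6.1 with $x_1\ge b$, choose one that maximizes $x_2$. Coverage of each feasible policy gives the bound.

(5) Among the entries with $x_i\ge(1-\epsilon)b_i-\tau$ for all $i\ge2$, choose one that maximizes $x_1$. Coverage again gives the bound. ∎
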